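\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\HC}{\mathrm{HC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{An elementary proof of the optimal delay of higher criticism\\
in sparse multi-stream change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Gong, Kipnis and Xie on the delay with which higher
criticism (HC) detects a sparse heteroscedastic change in many normal data
streams. We give a short proof that uses no earlier result on sparse mixtures,
empirical processes or boundary crossing. The lower bound comes from one
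fractional moment of a Gaussian likelihood ratio and holds for every stopping
rule. The upper bound comes from one binomial count. For generalized likelihood
ratio P-values this proves the theorem in full and over longer horizons, after a
one-step indexing error in the original lower bound is corrected. For CUSUM
P-values built with the true post-change mean, the original upper bound is false
in general. We prove it for a change at the first observation, determine when it
holds for later changes, and show that a retuned CUSUM attains it at every change
time.
\end{abstract}

\noindent\emph{MSC:} 62L10.\quad
\emph{Keywords:} higher criticism, change-point detection, fractional moment.

\section{Introduction}

When many data streams are monitored and only a few of them change, no single
stream need show the change clearly, and the evidence has to be pooled
\cite{xie2013,chan2017}. Gong, Kipnis and Xie \cite{gkx} pool it by computing a
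P-value in each stream at each time and applying higher criticism (HC)
\cite{donoho2004}. Their main result, Theorems 3.1 and 3.2 of \cite{gkx},
identifies a critical delay $\Delta^*$ in a normal model. Earlier alarms are
uninformative, and HC attains the delay $\Delta^*$ with vanishing false alarm
probability.

The argument in \cite{gkx} locates the maximizing window of the single-stream
statistics through six lemmas. It combines these with null boundary-crossing
asymptotics, such as those of \cite{siegmund1995}, to approximate the law of a
P-value. It then invokes the offline phase transition of \cite{kipnis} and passes
to stopping times by subsequence arguments.

In this paper we replace all of these steps by three finite-sample inequalities,
each proved in a few lines. Our contributions are the following.
\begin{itemize}
\item We derive the lower bound from a moment of order $q\in(1,2]$ of the
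likelihood ratio. This moment is a Gaussian integral that factorizes over time,
so no truncation is needed. The bound covers all stopping rules based on the raw
data, a question left open in \cite{gkx}.
\item We derive the upper bound by counting the streams above a single level.
Neither the maximizing window nor the law of the P-values is needed. The minimal
delay is attained with the constant threshold $\log N$, where $N$ is the number
of streams, and the horizon may be $N^{o(1)}$ instead of $o(\log N)$.
\item We correct two points in the original statements. The range of times in the
lower bound is one step too long. The upper bound for CUSUM with the true mean
can fail when the change is not at the start, and we give a counterexample, a
sharp criterion and a remedy.
\end{itemize}

Several ingredients are known. The offline detection boundary is due to Ingster
\cite{ingster1997} and, for unequal variances, to Cai, Jeng and Jin
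\cite{cai2011}. The reduction of sparse mixture testing to a one-coordinate
Hellinger distance, with its linear and quadratic regimes, is from Cai and Wu
\cite{cai2014}; Kotekal \cite{kotekal} extends it to multivariate observations.
Moments of order between one and two are a classical substitute for truncated
variances \cite{vonbahr1965}, although we know of no earlier derivation of this
boundary from them. Bounding HC below by one count and applying Chebyshev's
inequality is the method of Donoho and Jin \cite{donoho2004}. The idea of tuning
CUSUM above the true mean is due to Chan \cite[Theorem 3]{chan2017}.

Section~\ref{sec:method} recalls the procedure, and Section~\ref{sec:results}
states the results and compares them with \cite{gkx}. Section~\ref{sec:proofs}
contains the entire proof, and Section~\ref{sec:conclusion} lists open questions.
The appendices delimit the original claims and are not used in
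Section~\ref{sec:proofs}.

\section{Method}\label{sec:method}

\subsection{Setup}
The data are $X_{n,t}$, for streams $n=1,\ldots,N$ and times $t=1,\ldots,\Tcal$.
Streams in an unknown set $I$ change their distribution at an unknown time
$\tau$, so by time $t\ge\tau$ each of them has produced $t-\tau+1$ post-change
observations. We write $\PP_\tau$ for the law of the data, and $\PP_\infty$ for
the law when nothing changes.

Each stream is summarized by a statistic $Y_{n,t}$ of $X_{n,1},\ldots,X_{n,t}$,
with P-value
\[
\pi_{n,t}:=G_t(Y_{n,t}),\qquad G_t(y):=\PP_\infty[Y_{1,t}\ge y].
\]
Under $\PP_\infty$ the streams are independent and identically distributed
(i.i.d.), and $\PP_\infty[\pi_{n,t}\le s]\le s$ whether or not $Y_{n,t}$ has
atoms.

\subsection{Detection using higher criticism}
Fix $\alpha_0\in(0,1)$, and let $\pi_{(1),t}\le\cdots\le\pi_{(N),t}$ be the
ordered P-values. For thresholds $b_t$, the procedure of \cite{gkx} is
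\begin{equation}\label{eq:HC}
\HC^*_t:=\max_{1\le n\le\alpha_0N}\frac{n-N\pi_{(n),t}}{\sqrt{n(1-n/N)}},
\qquad
T_{\HC}:=\inf\{t\le\Tcal:\HC^*_t>b_t\},
\end{equation}
where $\inf\emptyset=\infty$.

\section{Asymptotic performance in normal data}\label{sec:results}

\subsection{Problem formulation}
Fix $r>0$, $\sigma>0$ and $\beta\in(1/2,1)$, the range in which \cite{gkx}
defines the critical delay, and put
\[
p:=N^{-\beta},\qquad \mu:=\sqrt{2r\log N}.
\]
Each stream belongs to $I$ independently with probability $p$. Given $I$, all
observations are independent, with $X_{n,t}\sim\Ncal(\mu,\sigma^2)$ if $n\in I$
and $t\ge\tau$, and $X_{n,t}\sim\Ncal(0,1)$ otherwise. Limits are taken as
$N\to\infty$ with $\Tcal=N^{o(1)}$.

\subsection{Testing individual streams}
Let $Z_{n,t,j}:=(X_{n,t-j+1}+\cdots+X_{n,t})/\sqrt j$ for $1\le j\le t$.

\smallskip\noindent\emph{Case I: CUSUM.} With an assumed post-change mean
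$\mu_0>0$,
\[
Y_{n,t}:=\max\{0,V_{n,t,1},\ldots,V_{n,t,t}\},\qquad
V_{n,t,j}:=\mu_0\sqrt j\,Z_{n,t,j}-j\mu_0^2/2 .
\]
The likelihood ratio statistic of \cite{gkx} has $\mu_0=\mu$.

\smallskip\noindent\emph{Case II: Generalized likelihood ratio (GLR).} With a
window length $w\le\infty$,
\[
Y_{n,t}:=\max\{|Z_{n,t,j}|:1\le j\le t,\ j<w\}.
\]

\subsection{Asymptotic detection delay}
Call the parameters \emph{moderately sparse} if $\beta<1-\sigma^2/4$, which
forces $\sigma^2<2$, and \emph{very sparse} otherwise. With $x_+:=\max\{x,0\}$,
define
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho^*&:=(2-\sigma^2)(\beta-\tfrac12), &
u&:=\sqrt{\tfrac{4\beta-2}{2-\sigma^2}} &&\text{(moderately sparse)},\\
\rho^*&:=\bigl(1-\sigma\sqrt{1-\beta}\bigr)_+^2, &
u&:=1 &&\text{(very sparse)},
\end{aligned}
\end{equation}
and $\Delta^*:=\lceil\rho^*/r\rceil$. Here $\rho^*$ and $\Delta^*$ are the
quantities of \cite{gkx}, with the four cases used there merged into two. The
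auxiliary number $u$ lies in $(0,1]$.

The first result says that fewer than $\Delta^*$ post-change observations are of
no use to any procedure.

\begin{theorem}\label{thm:lower}
There are $C,c>0$, depending only on $(r,\beta,\sigma)$, such that for every
stopping time $T$ of the data and all $\tau,t$ with $t-\tau+1<\Delta^*$,
\[
\bigl|\PP_\tau[T\le t]-\PP_\infty[T\le t]\bigr|\le CN^{-c}.
\]
\end{theorem}

The second says that more than $\rho^*/r$ post-change observations suffice for
HC.

\begin{theorem}\label{thm:upper}
Fix an integer $m>\rho^*/r$, let $\tau+m-1\le\Tcal$, and suppose that the
P-values come from
\begin{itemize}
\item[(a)] GLR with $w>m$; or
\item[(b)] CUSUM with $\mu_0=\mu$, and $\tau=1$; or
\item[(c)] CUSUM with $\mu_0=\max\{\mu,\,u\sqrt{2\log(N)/m}\}$.
\end{itemize}
Then for some $c>0$, uniformly in $\tau$,
\begin{equation}\label{eq:upper}
\PP_\infty\Bigl[\max_{t\le\Tcal}\HC^*_t>\log N\Bigr]\to0,
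\qquad
\PP_\tau\bigl[\HC^*_{\tau+m-1}\le\log N\bigr]=O(N^{-c}).
\end{equation}
Consequently, for each such $\tau$ there is an array of thresholds with
\begin{equation}\label{eq:exact}
\PP_\tau[T_{\HC}-\tau+1=m]\to1,\qquad \PP_\infty[T_{\HC}\le\Tcal]\to0 .
\end{equation}
\end{theorem}

For the minimal delay, one threshold serves all change times.

\begin{corollary}\label{cor:delay}
Suppose that $\rho^*/r$ is not a positive integer. In Theorem~\ref{thm:upper}
take $m=\max\{\Delta^*,1\}$. Then \eqref{eq:exact} holds with $b_t\equiv\log N$,
and
\[
\E_\tau\bigl[\min\{T_{\HC},\Tcal\}-\tau+1\mid T_{\HC}\ge\tau\bigr]\to m ,
\]
both uniformly in $\tau$.
\end{corollary}

In case (a) with $w=\infty$, this rule uses none of $r,\beta,\sigma,\tau$.

\subsection{Discussion}

\subsubsection{Counting the delay}
Theorem 3.2 of \cite{gkx} asks for $T_{\HC}-\tau=\Delta$, where
$\Delta\ge\Delta^*$ is any integer. This is \eqref{eq:exact} with $m=\Delta+1$,
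which always exceeds $\rho^*/r$. Our conditions on $w$ and $\Tcal$ only say that
the window and the horizon contain the $m$ observations. For large $\Delta$ the
thresholds have to depend on $\tau$; see Appendix~\ref{app:thresholds}.

Theorem 3.1 of \cite{gkx} is printed with the condition $t-\tau<\Delta^*$, which
admits $\Delta^*$ post-change observations. Corollary~\ref{cor:delay} shows that
this is one too many whenever $\rho^*/r$ is not an integer. The appendix of
\cite{gkx} counts $t-\tau$ post-change observations, as if $\tau$ were the last
pre-change time. Under that convention their lower bound is contained in
Theorem~\ref{thm:lower}. Their upper bound becomes \eqref{eq:exact} with
$m=\Delta$, and $m>\rho^*/r$ because their proof takes $\rho^*/r$ to be
nonintegral.

\subsubsection{CUSUM with the true mean}
In \cite{gkx}, case (b) is asserted for every $\tau$. That assertion is false.
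For $\sigma=1$, $\beta=0.7$ and $r=0.03$ we have $\Delta^*=7$, but if $\tau\ge34$
no thresholds achieve \eqref{eq:exact} with $m=7$ or $m=8$.
Appendix~\ref{app:cusum} proves this from a criterion that decides the assertion
for all parameters off a critical boundary.

The gap is in the use of \cite[Theorem 5.4]{gkx}, whose proof discards the square
of a standard normal variable. That term is negligible in probability, but it is
of order $\log N$ on the rare events that drive HC.

\subsubsection{Relation to previous proofs}
For $\sigma=1$ the post-change sums are sufficient, and the lower bound reduces
to Ingster's theorem, as noted in \cite[Section 2]{chan2017}. For $\sigma\ne1$
they are not sufficient. One could instead apply \cite[Theorem 1]{kotekal}, which
requires a large deviation principle for the log-likelihood ratio, a tail
condition and the solution of a variational problem. Both routes rest on a
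detection boundary theorem, whereas Section~\ref{sec:moment} proves the bound
directly.

On the other side, offline results for HC \cite{donoho2004,cai2014,kipnis} control
the false alarm probability at a single time, through limit theory for the
uniform empirical process. With the normalization in \eqref{eq:HC}, a Chernoff
bound suffices, and it can be summed over the horizon.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:moment} proves the lower bound. Section~\ref{sec:counts} gives
two inequalities for HC, and Section~\ref{sec:main} applies them. Write
$L:=\log N$. For the standard normal tail we use
$\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, and
$\bar\Phi(\sqrt{2xL})=N^{-x+o(1)}$ uniformly for bounded $x\ge0$.

\subsection{A fractional moment bound}\label{sec:moment}

\begin{lemma}\label{lem:moment}
Let $Q\ll P$ be probability measures, $\ell:=dQ/dP$ and $\xi:=p(\ell-1)$. The
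total variation distance between $P^{\otimes N}$ and $((1-p)P+pQ)^{\otimes N}$
satisfies, for $1\le q\le2$,
\[
\TV^2\le N\,\E_P\min\{|\xi|,\xi^2\}\le 2Np^q\,\E_P\ell^q .
\]
\end{lemma}

\begin{proof}
The likelihood ratio of the two products is $\Lambda=\prod_n(1+\xi_n)$, with
$\xi_n$ i.i.d.\ copies of $\xi$. Apply the Cauchy--Schwarz inequality to
$\TV=\frac12\E[|\sqrt\Lambda-1|(\sqrt\Lambda+1)]$, and then Bernoulli's
inequality:
\[
\TV^2\le1-\bigl(\E_P\sqrt{1+\xi}\bigr)^{2N}
\le2N\bigl(1-\E_P\sqrt{1+\xi}\bigr)=N\,\E_P\bigl(\sqrt{1+\xi}-1\bigr)^2 .
\]
Now $(\sqrt{1+\xi}-1)^2\le\min\{|\xi|,\xi^2\}\le|\xi|^q\le p^q(1+\ell^q)$, and
$\E_P\ell^q\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $m:=t-\tau+1$. If $m\le0$, the two laws agree up to time $t$. Otherwise
$0<mr<\rho^*$. Apply Lemma~\ref{lem:moment} with $P$ and $Q$ the laws of an
unaffected and an affected stream up to time $t$. Then $\ell$ is a product of $m$
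independent factors. If $v:=q-(q-1)\sigma^2>0$, completing the square in each
factor gives
\[
\E_P\ell^q=\Bigl(\sigma^{1-q}v^{-1/2}e^{q(q-1)\mu^2/(2v)}\Bigr)^m
=O\bigl(N^{mrq(q-1)/v}\bigr).
\]
We choose $q\in(1,2]$ so that $v>0$ and
\begin{equation}\label{eq:q}
q(q-1)\rho^*/v=q\beta-1 .
\end{equation}
In the moderately sparse case take $q=2$. Then $v=2-\sigma^2$, and \eqref{eq:q}
is the definition of $\rho^*$. In the very sparse case, $\eta:=\sqrt{1-\beta}$
satisfies $\eta\le\sigma/2$, and $\sigma\eta<1$ because $\rho^*>0$. Take
$q=\sigma/(\sigma-\eta)$. Then $(q-1)\sigma=q\eta$ and $v=q(1-\sigma\eta)$, so the
left side of \eqref{eq:q} is $(q-1)(1-\sigma\eta)=q-1-q\eta^2=q\beta-1$.

Since $Np^q=N^{1-q\beta}$, we obtain
\[
\TV^2=O\bigl(N^{-(\rho^*-mr)q(q-1)/v}\bigr).
\]
The event $\{T\le t\}$ depends only on the data up to time $t$, and only finitely
many $m$ occur. The theorem follows.
\end{proof}

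\subsection{Higher criticism and binomial counts}\label{sec:counts}

\begin{lemma}\label{lem:null}
For all $t$ and $b>0$, $\ \PP_\infty[\HC^*_t>b]\le Ne^{-(1-\alpha_0)b^2/2}$.
\end{lemma}

\begin{proof}
Fix $n\le\alpha_0N$ and put $\delta:=b\sqrt{(1-\alpha_0)/n}$. If the $n$th term in
\eqref{eq:HC} exceeds $b$, then $\pi_{(n),t}<(1-\delta)n/N$. This requires
$\delta<1$ and $K\ge n$, where $K$ counts the P-values below $(1-\delta)n/N$.
Markov's inequality for $(1-\delta)^{-K}$ gives
\[
\PP_\infty[K\ge n]\le(1-\delta)^n(1+n\delta/N)^N
\le\bigl((1-\delta)e^{\delta}\bigr)^n\le e^{-n\delta^2/2}.
\]
Sum over $n$.
\end{proof}

\begin{lemma}\label{lem:alt}
For a level $y$, let $s_0:=\PP_\infty[Y_{1,t}>y]$ and
$s_1:=\PP_\tau[Y_{1,t}>y\mid1\in I]$. If $s_0+p\le\alpha_0/2$ and
$Nps_1\ge(M+1)\max\{1,\sqrt{Ns_0}\}$ for some $M\ge1$, then
\[
\PP_\tau\bigl[\HC^*_t<\sqrt M/4\bigr]\le8/M .
\]
\end{lemma}

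\begin{proof}
The count $K:=\#\{n:Y_{n,t}>y\}$ is binomial with mean $\nu+D$, where $\nu:=Ns_0$
and $D:=Nps_1-p\nu$. Since $p\le N^{-1/2}$, we have $p\nu\le\sqrt\nu$. Hence
$D\ge M\max\{1,\sqrt\nu\}$ and $(\nu+D)/D^2\le2/M$. By Chebyshev's inequality,
$|K-\nu-D|\le D/2$ with probability at least $1-8/M$. On this event
$0<K\le2(\nu+D)\le\alpha_0N$. Every counted stream has P-value at most $s_0$, so
the $K$th term in \eqref{eq:HC} gives
\[
\HC^*_t\ge\frac{K-\nu}{\sqrt K}\ge\frac{D/2}{\sqrt{2(\nu+D)}}\ge\frac{\sqrt M}4 .
\qedhere
\]
\end{proof}

\subsection{Proof of the upper bound}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:null}, the first probability in \eqref{eq:upper} is at most
$\Tcal Ne^{-(1-\alpha_0)L^2/2}\to0$.

For the second, put $t:=\tau+m-1$, $a:=\sqrt{mr}$ and
$z:=\max\{u,a\}\sqrt{2L}$, and drop the indices $n,t$. There is a level $y$ with
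\begin{equation}\label{eq:sandwich}
\{Z_m>z\}\subset\{Y>y\}\subset\bigcup_{j\le t}\{|Z_j|>z\}.
\end{equation}
For GLR take $y=z$. For CUSUM, $Z_j>z$ is equivalent to
\[
V_j>y_j:=\tfrac12\bigl\{z^2-(z-\mu_0\sqrt j)^2\bigr\},
\]
so $y=y_m$ works provided that $y_m$ is the largest of $y_0=0,y_1,\ldots,y_t$.
This holds in case (c) because $\mu_0\sqrt m=z$. It holds in case (b) because
$t=m$ and $\mu_0\sqrt m\le z$.

In an affected stream $Z_m\sim\Ncal(a\sqrt{2L},\sigma^2)$. Thus
\eqref{eq:sandwich} gives $s_0\le\Tcal N^{-u^2}\to0$ and
$s_1\ge N^{-(u-a)_+^2/\sigma^2+o(1)}$, uniformly in $\tau$. As $u\le1$,
\[
\frac{Nps_1}{\max\{1,\sqrt{Ns_0}\}}\ge N^{\gamma(a)+o(1)},\qquad
\gamma(a):=\frac{1+u^2}2-\beta-\frac{(u-a)_+^2}{\sigma^2}.
\]
In the moderately sparse case, \eqref{eq:rho} gives
$u-\sqrt{\rho^*}=u\sigma^2/2$ and $(1+u^2)/2-\beta=u^2\sigma^2/4$. In the very
sparse case, $u=1$ and $0<1-\sqrt{\rho^*}\le\sigma\sqrt{1-\beta}$. In both cases
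$\sqrt{\rho^*}<u$ and $\gamma(\sqrt{\rho^*})\ge0$. Since $a>\sqrt{\rho^*}$, it
follows that $\gamma(a)>0$. Lemma~\ref{lem:alt} with $M=N^{\gamma(a)/2}$ completes
the proof of \eqref{eq:upper}.

For \eqref{eq:exact}, use the threshold $\log N$ from time $\tau+m-1$ on. Before
that time use $\sqrt{N/(1-\alpha_0)}$, which HC never exceeds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delay}]
Here $m>\rho^*/r$, so \eqref{eq:upper} gives $\PP_\infty[T_{\HC}\le\Tcal]\to0$ and
$\PP_\tau[T_{\HC}>\tau+m-1]=O(N^{-c})$. Also
\[
\PP_\tau[T_{\HC}\le\tau+m-2]\le\PP_\infty[T_{\HC}\le\Tcal]+o(1)\to0,
\]
trivially if $m=1$ and by Theorem~\ref{thm:lower} otherwise. This proves
\eqref{eq:exact}, and in particular $\PP_\tau[T_{\HC}\ge\tau]\to1$. Early alarms
contribute $o(1)$ to the expectation, and late or missing alarms contribute
$O(\Tcal N^{-c})=o(1)$.
\end{proof}

\section{Conclusions and open challenges}\label{sec:conclusion}

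The critical delay is certified by two explicit numbers: the moment order $q$
from below and the level $u$ from above. Two directions are left open here.

\medskip\noindent\emph{The critical case.}
We make no claim about detection from exactly $m=\rho^*/r$ observations, a case
that the proof in \cite{gkx} also excludes. Both of our exponents vanish there,
so lower-order terms decide the outcome.

\medskip\noindent\emph{Longer horizons.}
In case (a), the factor $\Tcal$ in the bound on $s_0$ can be replaced by $w$.
Hence, for $w=N^{o(1)}$, the proof of Theorem~\ref{thm:upper} applies unchanged
whenever $\log\Tcal=N^{o(1)}$, with the threshold $\log(N\Tcal)$. We have not
treated the scale $\log\Tcal\sim N^\zeta$ of \cite{chan2017}, where the boundary
itself moves.

\appendix

\section{CUSUM with the true post-change mean}\label{app:cusum}

\subsection{A sharp criterion}
Let $\mu_0=\mu$, fix $m\ge1$, and let $t:=\tau+m-1\le\Tcal$, where $\tau$ may vary
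with $N$. For $1\le j\le t$, the law of $V_j=V_{n,t,j}$ is $\Ncal(-jrL,2jrL)$ in an
unaffected stream and $\Ncal(e_jL,2v_jL)$ in an affected one, where
\[
e_j:=r\bigl(2\min\{j,m\}-j\bigr),\qquad
v_j:=r\bigl(\sigma^2\min\{j,m\}+(j-m)_+\bigr).
\]
For $x\ge0$ define
\[
A(x):=\min\Bigl\{1,\min_{j\le t}\frac{(x+jr)^2}{4jr}\Bigr\},\qquad
B(x):=\min_{j\le t}\frac{(x-e_j)_+^2}{4v_j},
\]
and, in analogy with the boundary formulas of \cite{cai2014},
\[
\Gamma:=\max_{0\le x\le1}\Bigl\{\frac{1+A(x)}2-\beta-B(x)\Bigr\}.
\]
The number $\Gamma$ depends on $N$ only through $\tau$.

\begin{proposition}\label{prop:cusum}
If $\liminf\Gamma>0$, then \eqref{eq:upper} holds, and so does \eqref{eq:exact}
for suitable thresholds. If $\limsup\Gamma<0$, then every array of thresholds
with $\PP_\infty[T_{\HC}\le\Tcal]\to0$ has $\PP_\tau[T_{\HC}-\tau+1=m]\to0$.
\end{proposition}

\begin{proof}
The event $\{Y>xL\}$ is the union of the events $\{V_j>xL\}$. At the level $y=xL$
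we therefore have
\begin{equation}\label{eq:tails}
s_0\le tN^{-A(x)},\qquad
\bar\Phi\bigl(\sqrt{2B(x)L}\bigr)\le s_1\le tN^{-B(x)} .
\end{equation}
Suppose that $\liminf\Gamma>0$, and take the maximizing $x$. Then
$A(x)\ge\min\{1,r/4\}$, so $s_0\to0$. Eventually $B(x)\le1$, so
$Nps_1\ge N^{\Gamma+o(1)}\max\{1,\sqrt{Ns_0}\}$. We conclude as in the proof of
Theorem~\ref{thm:upper}.

Now suppose that $\limsup\Gamma<0$. Let $P$ and $Q$ be the laws of $Y$ in an
unaffected and an affected stream. Each has an atom at $0$ and a density on
$(0,\infty)$; call the densities $f$ and $h$. The density of a maximum is at most
the sum of the individual densities, so $h(xL)\le N^{-B(x)+o(1)}$.

To bound $f$ from below, note that in an unaffected stream $V_1,\ldots,V_t$ is a
random walk with i.i.d.\ steps. All steps are negative with probability at least
$1-tN^{-r/4}$, which exceeds $1/2$ for large $N$. In particular $P(\{0\})\ge1/2$.
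We now use the classical cyclic shift argument (cf.\ \cite{spitzer1956}). Given
$V_j=y>0$, the first $j$ steps are exchangeable. Rotating them to end at an index
that maximizes $V_1,\ldots,V_j$ makes all $j$ partial sums at most $y$. Hence
$V_j$ is the largest of $V_1,\ldots,V_j$ with conditional probability at least
$1/j$. Independently, the remaining steps are all negative with probability at
least $1/2$. Thus $f$ is at least $1/(2t)$ times the density of each $V_j$.

Let $x_1:=\min\{x\ge0:A(x)=1\}$, which is at most $1$ because
$(1+jr)^2\ge4jr$. We have shown that $f(xL)\ge N^{-A(x)-o(1)}$ uniformly for
$0<x<x_1$. Apply the first inequality of Lemma~\ref{lem:moment}, using $\xi^2$ on
$[0,x_1L]$ and $|\xi|$ beyond. By \eqref{eq:tails},
\begin{align*}
\TV^2&\le Np^2\Bigl(3+\int_0^{x_1L}\frac{h^2}f\Bigr)
+Npt\bigl(N^{-B(x_1)}+N^{-1}\bigr)\\
&\le3N^{1-2\beta}+N^{2\Gamma+o(1)}+tN^{\Gamma}+tp\to0 .
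\end{align*}
Since $\HC^*_t$ is a function of $Y_{1,t},\ldots,Y_{N,t}$,
\[
\PP_\tau[T_{\HC}=t]\le\PP_\tau[\HC^*_t>b_t]
\le\PP_\infty[T_{\HC}\le\Tcal]+\TV\to0 .\qedhere
\]
\end{proof}

\subsection{A counterexample}
Let $\sigma=1$ and $tr\ge1$. For $x\in[0,1]$, the index
$j=\max\{1,\lceil x/r\rceil\}$ is at most $t$, and so
\[
A(x)\le x+\frac{(jr-x)^2}{4jr}\le x+\frac r4 .
\]
For every $j$, completing the square gives
\[
\frac x2-\frac{(x-e_j)_+^2}{4v_j}\le\frac{e_j}2+\frac{v_j}4
=r\Bigl(\min\{j,m\}-\frac j4\Bigr)\le\frac{3mr}4 .
\]
Hence $\Gamma\le\frac12-\beta+\frac r8+\frac{3mr}4$.

Take $\beta=0.7$, $r=0.03$ and $\tau\ge34$. Then $\rho^*=0.2$ and $\Delta^*=7$,
but $\Gamma\le-0.01625$ for all $m\le8$. By Proposition~\ref{prop:cusum}, the
CUSUM assertion of \cite[Theorem 3.2]{gkx} fails at $\Delta=\Delta^*$ under either
way of counting the delay.

\section{Thresholds for nonminimal delays}\label{app:thresholds}

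The dependence of the thresholds on $\tau$ in \eqref{eq:exact} cannot be removed
in general. Consider case (a) with $\sqrt{(m-1)r}\ge2+\sigma$, and suppose that
one array served both change times $\tau$ and $\tau+1$. At $t=\tau+m-1$, with
probability tending to one, we would have $\HC^*_t>b_t$ in the first model and
$\HC^*_t\le b_t$ in the second.

Couple the models so that they share $I$ and the unaffected streams. With
probability tending to one, the following hold in both. First,
$1\le|I|\le\alpha_0N$. Second, every affected stream has
$Z_{n,t,m-1}>2\sqrt{2L}$, and hence a P-value at most $\Tcal N^{-4}\le N^{-2}$.
Third, every other P-value exceeds $N^{-2}$.

The terms of \eqref{eq:HC} with $n>|I|$ then agree in the two models. In each
model the largest remaining term is $g(|I|)+O(1/N)$, where
$g(k):=\sqrt{k/(1-k/N)}$. Therefore $b_t=g(|I|)+O(1/N)$. Consecutive values of $g$
differ by at least $1/(2\sqrt N)$, so $|I|$ would take one prescribed value with
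probability tending to one. This is impossible for a binomial variable whose
variance diverges.

\end{document}
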